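\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\CTLP}{CTL$_P$}
\newcommand{\M}{{\cal M}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{Interactive Proofs for Polyadic CTL: Polynomial-Time Checking at Nearly the Cost of Labelling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Interactive Proofs for Polyadic CTL}
\institute{}
\maketitle

\begin{abstract}
A model checker can take time exponential in the size of a program, and checking its certificate can take as long. This paper shows that interaction removes the second cost and adds little to the first. We consider CTL with polyadic predicates and fairness constraints. Let a model with $n$ states and $m$ transitions be described by Boolean circuits, and let each modality of the formula have at most $k-1$ state parameters. We give an interactive proof, sound against every prover, whose verifier runs in time polynomial in the size of the circuits and of the formula. Its prover runs in time $n^{k-1}m$, the cost of the labelling algorithm, times such a polynomial. For CTL, $k=1$. The result holds however long the paths of the model are, and the exponent of the prover is optimal under the randomised Strong Exponential Time Hypothesis. The main step is a protocol for the strongly connected components of an arbitrary directed graph, with a quasi-linear prover and polylogarithmic communication. The prover pays for all states, reachable or not, and the protocol has not been implemented.
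\end{abstract}

\section{Introduction}

Model checking and proof checking have opposite strengths. A model checker \cite{CES} decides on its own whether a system has a property, but it is a large program whose verdict has to be trusted. A proof checker is small, but it has to be given a proof. It is therefore natural to ask the first to produce proofs for the second.

Several such combinations are known, for instance certifying model checkers \cite{Namjoshi}. Jiang, Liu, Dowek and Ji \cite{JLDJ} introduce \CTLP, an extension of CTL whose predicates may relate several states, together with a sequent calculus SCTL in which proof search is model checking. A proof of an invariant in SCTL mentions every reachable state, so checking it is no faster than exploring the model. No choice of inference rules can make all proofs short unless $\mathrm{NP}=\mathrm{PSPACE}$.

A checker that may question the prover and toss coins escapes this obstacle \cite{LFKN,Shamir}, but the known protocols pay for it in one of two ways. Some square the transition matrix repeatedly \cite{GKR,CMT,CR}, which is at least quadratic in the number of states. Others follow the fixpoint iteration of the model checker \cite{iSMC}, and then the work of the verifier grows with the number of iterations, which is exponential already for a counter. We know of no published protocol that avoids both costs, even for the formula $EF\,p$.

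This paper gives one, for the whole of \CTLP{} with fairness constraints. There are three contributions.

The first is a protocol for programs made of data-parallel instructions and of \emph{sweeps}. A sweep computes reachability along the edges that go from a smaller to a larger vertex number. It can have a long chain of dependencies, but we verify it by logarithmically many halving steps, each of which leaves a single claim to the next one (Theorem~\ref{thm:sweep}).

The second concerns cycles. A model comes with no useful numbering of its states, and a numbering chosen by the prover would be too long to read. We show that polylogarithmically many sweeps \emph{construct} the strongly connected components of any graph, in topological order (Theorem~\ref{thm:scc}). Each phase of the construction uses the current order to compute a new one with half as many backward edges. For a program with $d$ bits of state, a polylogarithmic bound is a bound polynomial in $d$, which is what a polynomial-time verifier requires.

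The third is the proof checker for \CTLP{} obtained from these two results. Suppose that a model with $n$ states and $m$ transitions is described by circuits, and that each modality has at most $k-1$ parameters. Then the verifier runs in polynomial time, and the prover in time $n^{k-1}m$ up to a polynomial factor (Theorem~\ref{thm:described}). When the model is given by lists, and $k$ and the arities are fixed, the verifier runs in quasi-linear time and needs only one pass over the model (Theorem~\ref{thm:listed}). As a by-product, nondeterministic computations on $S$ bits of work tape have interactive proofs with a polynomial-time verifier and a prover time of $2^S$ up to a polynomial factor, where the earlier bound was $2^{O(S)}$ \cite{CR}.

No cryptographic assumption is used. The results have two restrictions. The prover is compared with global labelling, and not with symbolic or on-the-fly algorithms, which may be much faster on a given model. Also, the polynomials have a high degree, so that the results are asymptotic.

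Section~\ref{sec:ctlp} recalls \CTLP. Section~\ref{sec:sweep} introduces sweep programs and their protocol, and Section~\ref{sec:scc} treats strongly connected components. Section~\ref{sec:check} gives the proof checker, its limits and its relations with other techniques. The appendices contain the programming details.

\section{\CTLP}\label{sec:ctlp}

\begin{definition}[Kripke model]
A Kripke model $\M$ consists of the states $0,\dots,n-1$, with $n\ge2$, a list of $m$ transitions in which every state occurs as a source, and a family of relations on states.
\begin{itemize}
\item It is \emph{described} if we are given $n$ and $m$ in binary, a Boolean circuit mapping $e<m$ to the $e$-th transition, and a circuit for each relation. Then $|\M|$ is the size of this description.
\item It is \emph{listed} if we are given $n$, $m$ and a list of records: first the transitions, then the tuples of the relations, each with the name of its relation. Then $|\M|$ is the number of records.
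\end{itemize}
\end{definition}

Transitions may be repeated. A program with $d$ Boolean variables and $g$ commands, each of which determines a successor of every state, is a described model with $n=2^d$ and $m=g2^d$.

We use the formulae of \cite{JLDJ}, with general negation:
\[
\phi ::= \top \mid P(t_1,\dots,t_\alpha)\mid\neg\phi\mid\phi\wedge\phi\mid EX_x(\phi)(t)\mid EU_{x,y}(\phi_1,\phi_2)(t)\mid E_CG_x(\phi)(t).
\]
Terms are variables or states, and $C$ is a finite set of formulae, the \emph{fairness constraints}. The variable $x$ is bound in $\phi$, in $\phi_1$ and in the members of $C$, and $y$ is bound in $\phi_2$. A state \emph{satisfies} one of these arguments if the argument is valid when the state is substituted for the bound variable. Then:
\begin{itemize}
\item $EX_x(\phi)(s)$ is valid if some successor of $s$ satisfies $\phi$;
\item $EU_{x,y}(\phi_1,\phi_2)(s)$ is valid if some finite path from $s$ ends in a state satisfying $\phi_2$, and all its earlier states satisfy $\phi_1$;
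\item $E_CG_x(\phi)(s)$ is valid if, on some infinite path from $s$, all states satisfy $\phi$ and each member of $C$ is satisfied infinitely often.
\end{itemize}
The other modalities of \cite{JLDJ}, fair or not, are abbreviations. The size $|\phi|$ refers to the grammar above.

\begin{definition}[Width]
The \emph{parameters} of a modal subformula are the variables that are free in one of its arguments and not bound there by the modality. The \emph{width} of a closed formula is one plus the largest number of parameters of a modal subformula.
\end{definition}

Formulae of CTL have width $1$. In a closed formula of width $k$, each subformula has at most $k$ free variables. The labelling algorithm \cite{CES} does one graph search for each modality and each value of its parameters, in $O(|\phi|\,n^{k-1}m)$ steps altogether.

\begin{example}
The formula $AG_x(AF_y(D(x,y))(x))(s_0)$ of \cite{JLDJ} says that a vehicle always ends up far from its current position. Its inner modality has the parameter $x$, so its width is $2$. Labelling takes $O(nm)$ steps.
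\end{example}

\begin{definition}[Interactive proof]
In an interactive proof with error $\varepsilon$, a prover announces whether $\M\models\phi$, and then exchanges messages with a randomised verifier, which accepts or rejects. The honest prover announces the right answer and is accepted with probability at least $1-\varepsilon$. Any prover, however powerful, that announces the wrong answer is accepted with probability at most $\varepsilon$.
\end{definition}

Times are measured on a random access machine, and the time of the prover is that of the honest one. All messages of our verifiers are random values.

\section{Sweep programs}\label{sec:sweep}

Fix $\ell\ge1$ and $N=2^\ell$, and identify $I=\{0,\dots,N-1\}$ with $\{0,1\}^\ell$. A \emph{vector} is a function on $I$. An \emph{array} of at most $N$ records is stored in one vector for each bit of a record, and one more to flag the positions in use. In particular, an array of edges $(u,v)\in I^2$ is stored in $2\ell+1$ Boolean vectors.

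\begin{definition}[Sweep program]
A sweep program starts with some Boolean input vectors, the constant vectors $0,1$, and the $\ell$ vectors $i\mapsto i_j$. Each instruction defines a new vector $X$ from earlier ones, in one of three ways.
\begin{itemize}
\item \emph{Gate:} $X(i)=\neg(Y(i)\wedge Z(i))$.
\item \emph{Exchange:} $X(i)=Y(i\oplus2^j)$, for a fixed $j<\ell$.
\item \emph{Sweep} of a vector $b$ along an array of edges: $X(u)=1$ if and only if there is a possibly empty path $u=u_0<u_1<\dots<u_t$, made of edges of the array, with $b(u_t)=1$.
\end{itemize}
Its \emph{length} is the number of its vectors, and its \emph{result} is the entry $0$ of the last one.
\end{definition}

We also use vectors over a prime field $\F$. A \emph{plain program} has only exchanges and gates $X(i)=g(Y(i),Z(i))$, where $g$ is a polynomial over $\F$ of degree at most $2$. Boolean gates are of this form. Gates and exchanges are the instructions of a hypercube machine, for which the following is classical \cite{Batcher,NS}.

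\begin{lemma}[Routing]\label{lem:routing}
Consider arrays whose records consist of at most $w$ bits and field elements. Each of the following is done by a plain program that can be written down in time $\poly(\ell+w)$:
\begin{itemize}
\item \emph{sorting} an array by a key made of bits;
\item \emph{aggregation:} given an array of keys with values, and an array of queries, each query receives the sum of the values having its key, or their minimum if they are integers.
\end{itemize}
If the records contain only bits, only Boolean gates and exchanges are needed.
\end{lemma}
\begin{proof}
By bitonic sorting and prefix computation; see Appendix~\ref{app:routing}.\qed
\end{proof}

Looking up a record by its key or position is a case of aggregation. A Boolean circuit is applied to all records of an array by $O(1)$ instructions for each of its gates.

\subsection{Claims}

The multilinear extension of $X:I\to\F$ is
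\[
\tilde X(r)=\sum_{i\in I}\eq(r,i)X(i),\qquad \eq(r,i)=\prod_{j<\ell}\bigl(r_ji_j+(1-r_j)(1-i_j)\bigr),
\]
for $r\in\F^\ell$. It agrees with $X$ on $I$. A \emph{claim} on $X$ is a statement $\tilde X(r)=c$.

A \emph{reduction} with error $\varepsilon$ is a protocol that replaces a set of claims by another one, with two guarantees. If the claims are true and the prover is honest, the verifier does not reject and the new claims are true. If some claim is false, then for every prover, with probability at least $1-\varepsilon$, the verifier rejects or some new claim is false. Errors add up when reductions are composed.

We use the sum-check protocol \cite{LFKN}. For a polynomial $f$ of degree at most $3$ in each of $\ell$ variables, it reduces a statement $\sum_{i\in I}f(i)=c$ to a statement $f(r)=c'$, with error $3\ell/p$. The point $r$ consists of the random values of the verifier, who does $O(\ell)$ field operations. If $f$ is a sum of $q$ products of at most three multilinear polynomials given by their tables, the prover does $O(qN)$ field operations \cite{Thaler}.

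The next lemma is the method of \cite{GKR,CMT}, in the form that we need.

\begin{lemma}[Plain programs]\label{lem:plain}
Any $q$ claims on the vectors of a plain program of length $\tau$ reduce to one claim on each input, all at the same point, with error $O(\tau\ell/p)$. The verifier takes time $(q+\tau)\poly(\ell+\log p)$, and the prover $N$ times as much.
\end{lemma}
\begin{proof}
Consider claims $\tilde X_t(r_t)=c_t$, where each $X_t$ is pointwise a polynomial $g_t(Y_t,Z_t)$ of degree at most $2$. The verifier draws independent $\gamma_t\in\F$, and the sum-check protocol is run on
\[
\sum_{i\in I}\sum_t\gamma_t\,\eq(r_t,i)\,g_t(\tilde Y_t(i),\tilde Z_t(i))=\sum_t\gamma_tc_t .
\]
If some claim is false, this equation holds with probability $1/p$. At the final point $r$, the prover gives one value for each operand vector. The verifier checks the final statement with these values, which become the new claims. This is a reduction with error $(3\ell+1)/p$, and its cost is linear in the number of claims. When the $g_t$ are projections, it \emph{merges} the claims into one claim on each vector, at a common point.

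Now go through the instructions backwards. At a gate, apply this reduction to the pending claims on the vector it defines. At an exchange, merge them and use $\tilde X(r)=\tilde Y(r')$, where $r'$ is $r$ with $r_j$ replaced by $1-r_j$. Each instruction creates at most two claims, and each claim is treated once. The verifier checks claims on the constants and on the vectors $i\mapsto i_j$ directly. Finally, merge the claims on the inputs.\qed
\end{proof}

\subsection{The rule for sweeps}

Given an array of edges, let $A$ be the $N\times N$ matrix whose entry $(u,v)$ is the number of edges from $u$ to $v$ if $u<v$, and $0$ otherwise. It is nilpotent, and $W=\sum_{t\ge0}A^t$ counts the increasing paths. The \emph{linear sweep} of $b:I\to\F$ is the vector $Wb$. It is computed by back substitution in $O(N)$ field operations.

A claim on $Wb$ has the form $a\tp Wb=c$, with $a=\eq(r,\cdot)$. The obvious way to verify it is to cut $I$ in two and to verify one half after the other. This doubles the work of the verifier at every level. Instead, we use the paths that start in the lower half and those that end in the upper half. These two sets do not depend on each other, so they can be verified together.

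\begin{example}
Take the edges $0\to1$, $0\to2$, $1\to3$, $2\to3$, with $a=(1,0,0,0)$ and $b=(0,0,0,1)$. Propagating $a$ forwards inside $\{0,1\}$, and $b$ backwards inside $\{2,3\}$, gives one vector $z=(1,1,1,1)$. The two edges between the halves give $a\tp Wb=z_0z_2+z_1z_3=2$. Moreover, any linear form $e\tp z$ equals
\[
(1,0,e_2,e_3)\;W'\;(e_0,e_1,0,1)\tp,
\]
where $W'$ counts the paths that stay inside a half. This has the form we started with.
\end{example}

\begin{proposition}[Linear sweeps]\label{prop:linear}
A claim on $Wb$ reduces to $O(\ell^2)$ claims on $b$ and on the vectors of the edge array, with error $\poly(\ell)/p$. The verifier takes time $\poly(\ell+\log p)$, and the prover $N$ times as much.
\end{proposition}
\begin{proof}
A \emph{$j$-block} is an interval of $2^j$ indices that starts at a multiple of $2^j$. Let $W_j$ count the increasing paths that stay in one $j$-block, so that $W_0$ is the identity and $W_\ell=W$.

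For $j\ge1$, let $\Lambda_j$ and $U_j$ be the diagonal projections on the lower and upper halves of the $j$-blocks. They commute with $W_{j-1}$. Let $Q_j$ be the part of $A$ made of the edges from the lower to the upper half of the same $j$-block. Then $Q_j=\Lambda_jQ_jU_j$. An increasing path in a $j$-block uses at most one such edge, hence
\[
W_j=W_{j-1}+W_{j-1}Q_jW_{j-1}.
\]
For vectors $a_j,b_j$, define
\[
z_j=\Lambda_jW_{j-1}\tp a_j+U_jW_{j-1}b_j .
\]
Substituting this definition gives, for every vector $e$,
\begin{align}
a_j\tp W_jb_j&=z_j\tp\Lambda_jb_j+a_j\tp U_jz_j+z_j\tp Q_jz_j,\label{eq:down}\\
e\tp z_j&=(\Lambda_ja_j+U_je)\tp\,W_{j-1}\,(\Lambda_je+U_jb_j).\label{eq:up}
\end{align}
In (\ref{eq:down}), the first two terms add up to $a_j\tp W_{j-1}b_j$. In (\ref{eq:up}), the cross terms vanish because $\Lambda_jW_{j-1}U_j=U_jW_{j-1}\Lambda_j=0$.

The protocol maintains a statement
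\[
(*_j)\qquad a_j\tp W_jb_j=c_j
\]
for $j=\ell,\dots,0$, starting with $a_\ell=\eq(r,\cdot)$, $b_\ell=b$ and the given claim. It also maintains a plain program of length $\poly(\ell)$, known to the verifier, that computes $a_j$ and $b_j$ from $b$. Initially this holds because $\eq(r,\cdot)$ is a product of $\ell$ affine functions of the index bits.

Let $j\ge1$. The vector $z_j$ is determined by the messages already exchanged, and the prover computes it by two substitutions. By Lemma~\ref{lem:routing}, the right-hand side of (\ref{eq:down}) is the result of a plain program of length $\poly(\ell)$ whose inputs are $z_j$, $b$ and the edge array. Indeed, for the last term, each edge of $Q_j$ looks up $z_j$ at its two ends, and the products are summed. So $(*_j)$ is a claim, at the point $0$, on the last vector of this program.

Lemma~\ref{lem:plain} reduces it to claims on $b$ and the edge array, which we put aside, and to one claim $\tilde z_j(r_j)=c_{j-1}$. Set
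\[
e=\eq(r_j,\cdot),\qquad a_{j-1}=\Lambda_ja_j+U_je,\qquad b_{j-1}=\Lambda_je+U_jb_j .
\]
By (\ref{eq:up}), the claim on $z_j$ is exactly $(*_{j-1})$. The program for the two vectors grows by $O(\ell)$ instructions.

Finally, $(*_0)$ reads $a_0\tp b_0=c_0$, and Lemma~\ref{lem:plain} reduces it to a claim on $b$. We have composed $\ell+1$ reductions, each of which puts aside $O(\ell)$ claims.\qed
\end{proof}

\begin{theorem}[Checking sweep programs]\label{thm:sweep}
Let a sweep program have length $\tau$, let $\lambda\ge1$, and put $L=\ell+\log\tau+\lambda$. Its result has an interactive proof with error $2^{-\lambda}$ in which the prover takes time $\tau N\poly(L)$. The verifier takes time $\tau\poly(L)$, and in addition evaluates the multilinear extensions of the inputs at one random point, modulo a random prime of $O(L)$ bits.
\end{theorem}
\begin{proof}
The verifier draws a random prime $p$ of $h$ bits, where $h$ is a sufficiently large constant multiple of $L$. Replace each sweep by a linear sweep followed by the pointwise power $x\mapsto x^{p-1}$, which takes $O(h)$ gates. All the original vectors keep values in $\{0,1\}$.

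In the Boolean execution, consider the integer entries of $Wb$ at each sweep. They are at most $2^N$, since a path from a given vertex is determined by its set of edges. A nonzero one therefore has at most $N$ prime divisors, and at most $\tau N^2$ primes divide one of these nonzero integers. For any other $p$, induction on the instructions shows that the two executions agree. There are $\Omega(2^h/h)$ primes of $h$ bits, so the executions agree with probability at least $1-2^{-\lambda-2}$.

The announced result is a claim at the point $0$. Go through the instructions backwards as in Lemma~\ref{lem:plain}. At a linear sweep, merge the pending claims and apply Proposition~\ref{prop:linear}. Altogether $\tau\poly(L)$ claims are created, and the error is $\tau\poly(L)/p\le2^{-\lambda-2}$. The verifier checks the final claims on the inputs by evaluating them.

Primes and field elements are drawn by rejection sampling. With $\poly(L)$ trials each, the probability of any failure is at most $2^{-\lambda-2}$.\qed
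\end{proof}

\section{Strongly connected components}\label{sec:scc}

Let $G$ be a directed graph on $I$, given by an array of edges. A \emph{ranking} is a map $\pi:I\to I$ such that vertices of equal rank are mutually reachable in $G$. An edge $(u,v)$ is \emph{backward} if $\pi(u)>\pi(v)$.

The identity is a ranking. If a ranking has no backward edge, ranks do not decrease along paths, so its classes are exactly the strongly connected components, in topological order. We go from the first situation to the second by halving the number of backward edges.

Fix a ranking $\pi$ with $f$ backward edges. Let $H$ be the graph whose vertices are the ranks in use. Each edge $(u,v)$ of $G$ with $\pi(u)\ne\pi(v)$ gives an edge $(\pi(u),\pi(v))$ of $H$, of \emph{length} $1$ if it is backward and $0$ otherwise. If two ranks are mutually reachable in $H$, all the vertices having these ranks are mutually reachable in $G$.

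Let $K$ be a set of vertices of $H$, and let $f(K)$ be the number of edges of length $1$ inside $K$. For $X\subseteq K$, let $\Out(X,t)$ be the set of vertices reached from $X$ by a path inside $K$ of length at most $t$. Define $\In(X,t)$ in the same way for paths leading to $X$. The edges of length $0$ increase the vertex number, so each of these sets is computed by $t+1$ sweeps, however many edges the paths have. Below, only edges inside $K$ are counted.

\begin{lemma}[Thin radii]\label{lem:thin}
Among any $T$ consecutive nonnegative integers, there is a $t$ such that at most $f(K)/T$ edges leave $\Out(X,t)$. The same holds for the edges entering $\In(X,t)$.
\end{lemma}
\begin{proof}
An edge that leaves $\Out(X,t)$ has length $1$, and its target is at distance exactly $t+1$ from $X$. So it does this for only one value of $t$. The other case is symmetric.\qed
\end{proof}

We call such a radius \emph{thin}. Put $T=16\ell$ and $D=(\ell+1)T$, and write $c=|K|$. Suppose that some vertices of $K$ are marked \emph{out-heavy}, in such a way that
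\begin{equation}\label{eq:heavy}
\begin{aligned}
|\Out(\{v\},D)|&\ge3c/5&&\text{if $v$ is out-heavy},\\
|\Out(\{v\},D)|&\le4c/5&&\text{otherwise}.
\end{aligned}
\end{equation}
Suppose that some are marked \emph{in-heavy}, with the same property for $\In$.

\begin{lemma}[Splitting]\label{lem:split}
Given these marks, one can partition a nonempty $K$ into an ordered list of at most three parts such that:
\begin{enumerate}
\item each part has at most $4c/5$ vertices, or is declared \emph{finished}, in which case its vertices are mutually reachable in $H$;
\item at most $2f(K)/T$ edges go from a later part to an earlier one.
\end{enumerate}
This requires $O(\ell)$ sets $\Out$ and $\In$ to be computed for all radii up to $D+T$.
\end{lemma}
\begin{proof}
Suppose first that some vertex $v$ is both out-heavy and in-heavy. Choose thin radii $t,t'\in[D,D+T)$ for $O=\Out(\{v\},t)$ and $J=\In(\{v\},t')$. The parts are, in this order,
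\[
K\setminus O,\qquad O\cap J,\qquad O\setminus J .
\]
The middle one is finished, because its vertices reach $v$ and are reached from $v$. The other two have at most $2c/5$ vertices by (\ref{eq:heavy}). An edge going to an earlier part leaves $O$ or enters $J$, which proves the second property.

Otherwise, at least $c/2$ vertices are not out-heavy, or at least $c/2$ are not in-heavy. The two cases are exchanged by reversing the edges and the order of the parts, so we treat the first. Let $X_0$ be the set of vertices that are not out-heavy. We construct sets $X_0\supseteq X_1\supseteq\cdots$ such that the members of $X_i$ agree on their first $i$ bits and
\[
|\Out(X_i,iT)|\ge2c/5 .
\]
This holds for $i=0$. If $|\Out(X_i,(i+1)T)|\le4c/5$, we stop. If not, we divide $X_i$ in two according to the next bit. The two sets $\Out(\cdot,(i+1)T)$ cover $\Out(X_i,(i+1)T)$, so one of them has more than $2c/5$ vertices. The corresponding half is $X_{i+1}$.

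The construction stops at $i=\ell$ at the latest. Indeed, $X_\ell$ is a single vertex that is not out-heavy, and $(\ell+1)T=D$, so (\ref{eq:heavy}) applies. When it stops, choose a thin radius $t\in[iT,(i+1)T)$ and let $O=\Out(X_i,t)$. Then $2c/5\le|O|\le4c/5$, and the parts $K\setminus O$ and $O$, in this order, have both properties.\qed
\end{proof}

\begin{theorem}[Components by sweeps]\label{thm:scc}
For $\ell,\lambda\ge1$, one can write down in time $\poly(\ell+\lambda)$ a sweep program, some of whose constants are random bits, with the following property. For every graph on $I$ with at most $N$ edges, with probability at least $1-2^{-\lambda}$, it computes a ranking without backward edges.
\end{theorem}
\begin{proof}
Start with the identity ranking, and do $\ell+1$ \emph{phases}. A phase constructs $H$ and maintains an ordered partition of its vertices into \emph{cells}, at first a single unfinished one. It has $R=4\ell$ \emph{rounds}. In each round, every unfinished cell is replaced by the nonempty parts given by Lemma~\ref{lem:split}.

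Assume for now that all the marks are correct. Since $(4/5)^RN<1$, all cells are finished at the end of the phase. Give each vertex of $G$ the position of the cell containing its rank. This is a new ranking.

Each of its backward edges went from a later part to an earlier one in the round that separated its two ends. The cells of a round are disjoint, so their numbers $f(K)$ add up to at most $f$. The new ranking therefore has at most
\[
R\cdot2f/T=f/2
\]
backward edges. As $f\le N$ initially, none remains after $\ell+1$ phases.

We obtain the marks by sampling. For each round, take fresh independent numbers $r_1,\dots,r_\sigma$, uniform in $[0,2^{\ell+7})$. In a cell $K$ of size $c$, let $w_i$ be the vertex in position $r_i\bmod c$. Compute the sets $\In(\{w_i\},D)$, and mark $v$ out-heavy if it belongs to at least $7\sigma/10$ of them. The in-heavy vertices are marked symmetrically.

The cells of a round are determined before its numbers are used. For a fixed $v$, the events $v\in\In(\{w_i\},D)$ are thus independent. Each has probability within $1/128$ of $|\Out(\{v\},D)|/c$, since it is the event $w_i\in\Out(\{v\},D)$. By Hoeffding's inequality, the observed frequency is within $1/10$ of this ratio, except with probability $2^{-\Omega(\sigma)}$. In that case (\ref{eq:heavy}) holds for $v$.

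There are at most $2NR(\ell+1)$ such estimates. So $\sigma=O(\ell+\lambda)$ suffices for all of them to be correct with probability $1-2^{-\lambda}$. The union bound needs no independence between cells, which is why they can share their random numbers.

All the cells of a round are treated by the same instructions, after removing the edges between different cells. Appendix~\ref{app:scc} gives the details.\qed
\end{proof}

\begin{corollary}[Reachability]\label{cor:reach}
With the same bounds, a sweep program computes the set of vertices of $G$ from which a given set $B$ is reachable.
\end{corollary}
\begin{proof}
Compute the ranking. All edges of $H$ are now increasing, so one sweep finds the ranks from which $\pi(B)$ is reachable. Each vertex then looks up its rank.\qed
\end{proof}

\section{Proof checking with fairness constraints}\label{sec:check}

\subsection{The protocol}

\begin{theorem}[Described models]\label{thm:described}
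For described models $\M$ and closed \CTLP{} formulae $\phi$ of width $k$, with fairness constraints, there is an interactive proof with error $2^{-\lambda}$ in which
\begin{itemize}
\item the verifier takes time $\poly(|\M|+|\phi|+\lambda)$;
\item the prover takes time $n^{k-1}m\cdot\poly(|\M|+|\phi|+\lambda)$.
\end{itemize}
The polynomials do not depend on $k$.
\end{theorem}
\begin{proof}
Let $N$ be the least power of two that is at least $n^{k-1}m$. Then $N\ge n^k$, and $\ell$ is polynomial in $|\M|+|\phi|$. We write a sweep program that computes the truth table of each subformula, indexed by the values of its free variables written in base $n$. Conversions between indices and tuples are done by circuits of size $\poly(\ell)$.

For an atom, apply the circuit of its relation. For a Boolean connective, look up the tables of its arguments.

For a modality with $q\le k-1$ parameters, form the graph whose vertices are the pairs $(\bar s,u)$, where $\bar s$ gives values to the parameters and $u$ is a state. It has an edge $(\bar s,u)\to(\bar s,v)$ for each $\bar s$ and each transition $u\to v$. These $n^qm\le N$ edges are computed from their indices by the transition circuit. The tables of the arguments tell which vertices satisfy them.
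\begin{itemize}
\item For $EX$, aggregate over the outgoing edges of each vertex.
\item For $EU_{x,y}(\phi_1,\phi_2)$, keep the edges whose source satisfies $\phi_1$. Apply Corollary~\ref{cor:reach} to the set of vertices satisfying $\phi_2$.
\item For $E_CG_x(\psi)$, keep the edges whose two ends satisfy $\psi$, and apply Theorem~\ref{thm:scc}. By aggregation, mark the components that contain an edge and, for each member of $C$, a vertex satisfying it. Then compute the vertices that reach a marked component along the edges kept.
\end{itemize}
The last case is the usual characterisation of fair paths \cite{CES}. A fair path eventually stays in one component, which is marked. Conversely, a marked component has a closed walk through all its vertices, which can be repeated forever. In each case, a last lookup at the value of the term $t$ gives the table of the subformula.

Use the error bound $2^{-\lambda-1}/|\phi|$ in each call to Theorem~\ref{thm:scc}. The program has length $\poly(|\M|+|\phi|+\lambda)$ and no input vectors. Its result is the truth value of $\phi$, except with probability $2^{-\lambda-1}$.

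The prover announces the value found by the labelling algorithm. The verifier draws and sends the random bits of the program. They then run the protocol of Theorem~\ref{thm:sweep} with error $2^{-\lambda-1}$.\qed
\end{proof}

\begin{theorem}[Listed models]\label{thm:listed}
Let $\M$ be listed, let the predicates of $\M$ and $\phi$ have arity at most $\alpha$, and let $\phi$ be as above. Put
\[
L=(k+\alpha)\log n+\log|\M|+\log|\phi|+\lambda .
\]
There is an interactive proof with error $2^{-\lambda}$ in which the verifier takes time $(|\M|+|\phi|)\poly(L)$ and the prover takes time $(n^{k-1}m+|\M|)\,|\phi|\,\poly(L)$. Given the sizes in advance, the verifier can read the records in one pass before the interaction, using $\poly(L)$ memory for this pass.
\end{theorem}
\begin{proof}
Take for $N$ the least power of two that is at least $n^{k-1}m+|\M|$. The records form an array stored in $O(L)$ input vectors. In the previous program, replace the circuits of the model by lookups in this array. The program now has length $|\phi|\poly(L)$, and can be written down in that time.

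The extensions of the inputs at a point $r$ are sums with one term for each record. They are therefore evaluated in one pass, in time $|\M|\poly(L)$. The prime $p$ and the point $r$ are random values of the verifier. It can draw them beforehand and reveal each of them when it is due, which does not change what the prover sees.\qed
\end{proof}

\begin{example}
For the vehicle formula, let the map and the predicate $D$ be described by circuits of size polynomial in $\log n$. The prover takes time $nm$ up to a polylogarithmic factor, and the verifier takes polylogarithmic time. If the map and $D$ are listed instead, the verifier takes time quasi-linear in the length of the lists.
\end{example}

In polyadic CTL$^*$, a modality $E_x(\psi)(t)$ takes an arbitrary linear-time formula $\psi$ over state formulae, in which $x$ denotes the current state. Parameters and width are defined as before.

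\begin{corollary}[CTL$^*$]
Theorem~\ref{thm:described} holds for polyadic CTL$^*$, and so for LTL, with the time of the prover multiplied by $2^{O(|\phi|)}$. The verifier still takes polynomial time.
\end{corollary}
\begin{proof}
The tableau of $\psi$ is a generalised B\"uchi automaton whose states are sets of subformulae of $\psi$. Its initial states, its transitions and its at most $|\psi|$ acceptance sets are recognised by circuits of polynomial size \cite{LP,BK}. Its product with the graph above has at most $n^{k-1}m\,2^{O(|\psi|)}$ candidate edges. Treat this product as in the case of $E_CG$, and aggregate over the initial states of the automaton. The parameter $\ell$ grows by $O(|\phi|)$.\qed
\end{proof}

\begin{corollary}[Nondeterministic space]
Fix a nondeterministic Turing machine. Given an input $w$ and a bound $S$, the question whether it accepts $w$ on a binary work tape of $S$ cells has an interactive proof with error $1/3$, verifier time $\poly(|w|+S)$ and prover time $2^S\poly(|w|+S)$.
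\end{corollary}
\begin{proof}
The configurations, with a loop added at each, form a described model with $2^S\poly(|w|+S)$ states and transitions. Acceptance is an $EF$ formula of width~$1$.\qed
\end{proof}

\subsection{Limits}

The first statement below is an instance of the hardness of hybrid logics \cite{FdR}. The second uses the randomised Strong Exponential Time Hypothesis \cite{IP}. It implies that, for every $\varepsilon>0$, no bounded-error algorithm decides the satisfiability of CNF formulae with $v$ variables in time $2^{(1-\varepsilon)v}$ times a polynomial.

\begin{proposition}
\begin{enumerate}
\item Validity of closed \CTLP{} formulae in a fixed two-state model is PSPACE-hard.
\item Under the hypothesis above, for every fixed $k\ge1$ and $\varepsilon>0$, the prover of Theorem~\ref{thm:described} cannot be replaced, for width $k$, by one running in time $(n^{k-1}m)^{1-\varepsilon}\poly(|\M|+|\phi|+\lambda)$.
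\end{enumerate}
\end{proposition}
\begin{proof}
For the first statement, take the states $0,1$, all four transitions, and $P=\{1\}$. In a quantified Boolean formula, replace each occurrence of a variable $x$ by $P(x)$, and the quantifiers by $EX_x(\cdot)(0)$ and $AX_x(\cdot)(0)$.

For the second, pad a CNF formula to $kd$ variables. Take the counter $s\to s+1\bmod2^d$, and let $P(s_1,\dots,s_k)$ say that the bits of these states satisfy the formula. Then
\[
EF_{x_1}(\cdots EF_{x_k}(P(x_1,\dots,x_k))(0)\cdots)(0)
\]
has width $k$ and expresses satisfiability, and $n^{k-1}m=2^{kd}$. The announcement of the prover would decide it too fast.\qed
\end{proof}

Hence the bound $O(|\phi|\times|\M|)$ stated for proof search in \cite{JLDJ} cannot hold for all polyadic formulae unless $\mathrm P=\mathrm{PSPACE}$. Likewise, written proofs cannot always be short and checked deterministically in polynomial time unless $\mathrm{NP}=\mathrm{PSPACE}$. Theorem~\ref{thm:listed} shows that, for fixed width and arity, a bound of the stated kind does hold for interactive checking, up to polylogarithmic factors.

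Theorem~\ref{thm:described} is also unlikely to extend to the $\mu$-calculus or to games. Both can evaluate a succinctly described circuit, which is an EXPTIME-complete problem \cite{PY}, while problems with a polynomial-time verifier are in PSPACE.

\subsection{Relations with some certification techniques}

\subsubsection{Interactive certification of symbolic algorithms}
Couillard, Czerner, Esparza and Majumdar \cite{CCEM} certify BDD computations with a small overhead for the prover. Czerner, Esparza and Winslow \cite{iSMC} build on this a model checker for CTL with justice constraints. Their prover is linear in the time of the symbolic algorithm, which can be far below the number of states. Their verifier is linear in the number of BDD operations, and thus grows with the number of fixpoint iterations. The two results are complementary: ours removes this dependence, for an explicit-state prover.

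\subsubsection{Interactive proofs for bounded depth or space}
The verifier of \cite{GKR,CMT} takes time proportional to the depth of a circuit. For reachability, the shallow circuits used there square the transition matrix, and the protocols of \cite{CR} also have prover time $2^{O(S)}$. The parallel algorithms of \cite{JLS,ABPS} do near-linear work, but have polynomial depth. The protocols of \cite{RRR,BGHK,CHKX} handle long deterministic computations, with a verifier time at least their memory. For a graph search, this memory includes the set of visited states.

Recursive certificates for sequences of sparse matrix products appear in \cite{DKT}, with a verifier at least linear in the dimension. In Proposition~\ref{prop:linear}, no intermediate vector is ever sent. Evaluating the input at a point drawn in advance, as in Theorem~\ref{thm:listed}, is the method of \cite{CTY}.

\subsubsection{Reductions to acyclic graphs}
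Haeupler, Jiang and Saranurak \cite{HJS} reduce shortest-path problems in general graphs to approximate shortest paths in acyclic graphs with a given topological order. They use low-diameter decompositions and copies of vertices, with an overhead of $m^{o(1)}$. The idea of such a reduction is theirs. An overhead of that size would give a verifier that is only subexponential in the number of state bits.

Theorem~\ref{thm:scc} has a polylogarithmic overhead and needs only a reachability operation. It makes no copies. Instead, it changes the edge lengths at every phase and contracts what is found to be strongly connected. Its splitting step adapts known tools: region growing \cite{Seymour}, the classification of vertices by sampling \cite{BNW}, and the search for a balanced set of sources \cite{Schudy}.

\section{Conclusion and future work}

For \CTLP{} with fairness constraints, and for models described by circuits, an interactive proof can be checked in polynomial time and produced at the cost of global labelling, up to a polynomial factor. Neither bound depends on the lengths of the paths or on the arrangement of the cycles of the model.

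Two questions are left open. The first is to make the prover pay only for the reachable states, as the on-the-fly search of \cite{JLDJ} does, while keeping the verifier polynomial in the size of the program. For deterministic programs, this is the open problem of doubly efficient proofs for polynomial space \cite{CHKX}. The second is to lower the degree of the polynomials. The program of Theorem~\ref{thm:scc} uses $O(\ell^4(\ell+\lambda))$ sweeps, which is too many for an implementation.

\appendix

\section{Proof of the routing lemma}\label{app:routing}

The bitonic sorting network has $O(\ell^2)$ stages. Each stage compares the records at $i$ and $i\oplus2^j$, for one $j$, in a direction determined by a bit of $i$. Exchanges give each position a copy of the record of its partner. A Boolean circuit compares the keys, breaking ties by the original positions, and produces a selection bit $\beta$. Each component $Y$ is then replaced by $Y+\beta(Z-Y)$, where $Z$ is that of the partner. For bits, this is a Boolean multiplexer.

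For aggregation, put the two arrays together, with two records at each position. This simulates a hypercube of dimension $\ell+1$. Sort by key, with values before queries.

Then compute at each record the sum, or minimum, of the values up to it that have the same key. This is a prefix computation on pairs (key, value), in which a query carries the neutral value. Two adjacent intervals are summarised by the last key of the second and its accumulated value, to which that of the first is added if its last key is the same. On sorted sequences this operation is associative. A prefix computation takes one exchange stage for each dimension, each position keeping its prefix and the total of its subcube.

Finally, sort the records back to their original positions. Integers occupy $O(\ell+w)$ bits throughout.\qed

\section{The program for strongly connected components}\label{app:scc}

We check that the algorithm of Theorem~\ref{thm:scc} is a sweep program of length $\poly(\ell+\lambda)$.

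\paragraph{Data.}
The array of $H$ is obtained by letting each edge of $G$ look up the ranks of its ends. The ranks in use are found by aggregation. Each vertex of $H$ stores a flag for being finished, and the name of its cell. This name is a word over $\{0,1,2\}$, to which each round appends the number of the part, or $0$ if the cell is already finished. The order of the cells is the lexicographic order. At the end of a phase, we sort the vertices by name, and give each cell, as its new rank, the least position that it occupies.

\paragraph{Balls.}
At the start of a round, each edge looks up the cells of its ends, and is switched off if they differ. One Boolean vector represents a subset $X$ of every cell. Then $\In(X,0)$ is obtained in all cells by one sweep along the edges of length $0$. To get $\In(X,t+1)$, add the sources of the edges of length $1$ whose target is in $\In(X,t)$, by a lookup and an aggregation, and sweep again.

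For $\Out$, reverse the edges and renumber the vertices by $i\mapsto N-1-i$. This negates the bits of the ends of the edges, and takes $\ell$ exchanges on a vector. The edges of length $0$ are then increasing again.

\paragraph{Decisions.}
The following are aggregations keyed by the name of a cell: its size, the size of a ball, the number of edges leaving or entering a ball, and the least vertex having given marks. The position of a vertex in its cell is found by sorting and subtracting the least position of the cell. Each vertex can then test whether it is a sample $w_i$. For a thin radius, we take one that minimises the number of edges in the prescribed interval.

Different cells may fall in different cases of Lemma~\ref{lem:split}, or stop at different values of $i$. The program runs all the cases for the largest possible number of steps. Each vertex keeps the outcome that applies to its cell, and the first part by default if incorrect marks leave none. The sequence of instructions thus depends only on $\ell$, $\lambda$ and the random bits.

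\paragraph{Length.}
A round computes $O(\sigma+\ell)$ families of balls, up to the radius $D+T=O(\ell^2)$. There are $O(\ell^2)$ rounds in all. This gives $O(\ell^4(\ell+\lambda))$ sweeps, each accompanied by $\poly(\ell+\lambda)$ gates and exchanges.\qed

\end{document}
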